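# Minimax Estimation of Subgroup Separation Under Direct Bias Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation of a partition is the sum of the pairwise distances between its subgroup treatment effects. Existing guarantees for it concern the plug-in of balancing estimators. We determine its minimax rate for a given partition, Gaussian noise of known variance, and convex symmetric outcome classes, which include additive and kernel models. The rate is an explicit logarithmic average of the optimal values of balancing programs. For the $L_1$ and $L_2$ distances, the upper and lower bounds agree up to absolute constants for every design, number of subgroups $R$ and outcome dimension $p$. For the other $L_q$ distances they agree up to constants depending on $p$. With exact balance, a common standard error $s$ and the $L_2$ distance, the earlier bound $R^{5/2}ps$ becomes $R^2(p+\log R)^{1/4}(\log R)^{-3/4}s$, a rate the plug-in does not attain. The same rate holds for unknown noise distributions with a known variance bound, provided each subgroup splits into about $\log R$ comparably balanced folds.

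## 1 Introduction

### 1.1 Treatment Effect Heterogeneity and Subgroup Separation

A subgroup analysis is informative when the subgroups respond differently to treatment. The paper *Uncovering Treatment-Responsive Subgroups Under Direct Bias Control*, cited below as [S], measures this by the separation $D_{\rm sep}$. Given the memberships, its Theorem 4.1 bounds the error of the plug-in estimator in an additive model by

$$\delta R\sum_{r,j}\|\beta_{rj}\|_q+R^2p(\sigma_0+\sigma_1)\sqrt{2\log(2/\xi)\textstyle\sum_iw_i^2}\tag{1}$$

with probability $1-\xi$. Here $w_i$ are the weights, $\delta$ is the balance tolerance, $\beta_{rj}$ are the covariate coefficients, and $\sigma_a$ are sub-Gaussian parameters. Theorems 4.2 and 4.3 of [S] give asymptotic analogues for kernel models. None of these results has a matching lower bound.

The separation is a nonsmooth functional, and the closest sharp results concern norms of a directly observed Gaussian mean. Lepski et al. (1999) developed the method of approximation and moment matching for such problems. For the average of $R$ absolute means, Cai & Low (2011) obtained the rate $(\log R)^{-1/2}$ without constraints and $\log\log R/\log R$ for bounded means. The Euclidean norm of a single $p$-vector can be estimated at rate $p^{1/4}$ (Collier et al., 2017). Other exponents are treated by Collier et al. (2020) and Han et al. (2020). Polyanskiy & Wu (2019) characterize the risk for separable functionals through an optimization over pairs of priors. Our problem has pairwise terms, unequal subgroups, and confounding that may be only partly removable.

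### 1.2 Balancing Approach in Causal Inference

Balancing weights trade imbalance against dispersion (Zubizarreta, 2015), and Yang et al. (2021) bound the resulting bias within subgroups. For one scalar effect over a convex class, the optimal trade-off equals a modulus of continuity and is minimax up to a constant (Donoho, 1994; Hirshberg et al., 2019; Armstrong & Kolesár, 2021). Related theory covers the recovery of a whole vector (Juditsky & Nemirovski, 2018) and the deterministic recovery of suprema of linear functionals (Foucart, 2025). To our knowledge, the minimax rate of the separation was not previously known in any of the models of [S].

**Contribution.** We show that the minimax rate of the separation is determined by Donoho's modulus, averaged over a logarithmic range of noise levels (Theorem 4.2). This holds for a given partition and Gaussian noise. The estimator combines balancing weights at several tolerances. The lower bound places priors along a curve that passes through the least favorable directions at all these tolerances. As a consequence, we replace the stochastic term in (1) by a rate-optimal one (Theorem 4.1). For the $L_2$ distance we also attain that rate with only second moments, under a fold condition (Theorem 4.3).

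## 2 Framework

### 2.1 Motivating Illustration

Suppose balance is exact and the subgroup estimates are independent, with $\widehat\tau_r\sim N(\tau_r,s^2I_p)$. If all effects are equal, the separation is zero. Yet every estimated distance is of order $s\sqrt p$, and these positive errors accumulate. For the $L_2$ distance the comparison is as follows.

| | Order of the error |
|---|---|
| Bound (1) | $R^{5/2}\,p\,s$ |
| Actual worst-case error of the plug-in | $R^2\sqrt p\,s$ |
| Minimax error | $R^2(p+\log R)^{1/4}(\log R)^{-3/4}\,s$ |

Passing from the first row to the second is elementary. The third row needs a different estimator.

### 2.2 Problem and Setup

We observe outcomes $Y_i\in\mathbb R^p$, treatments $A_i\in\{0,1\}$ and covariates $X_i$, under the identification assumptions of [S]. As in the theorems of [S], the partition into $R\ge2$ subgroups is given. We condition on the partition, covariates and treatments, and write $Y_i=f_i+\epsilon_i$. Except in Section 4.3, the $\epsilon_i$ are independent $N(0,\sigma^2I_p)$ with $\sigma$ known. The target is

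$$D_{\rm sep}=\sum_{r<r'}\|\tau_r-\tau_{r'}\|_q .$$

We write $|\cdot|$ for the Euclidean or Hermitian norm. The product $x\cdot y=\sum x_jy_j$ is taken without conjugation. Constants $c,C$, and those implicit in $\asymp$, are absolute unless stated otherwise.

**Outcome classes.** First let $p=1$. Subgroup $r$, of size $n_r$, has a known convex class $\mathcal C_r=-\mathcal C_r$ of possible pairs $(\tau_r,f)\in\mathbb R\times\mathbb R^{n_r}$. Parameters vary freely across subgroups. For example, the additive model of [S] is

$$f_i=\beta_r+\sum_{j=1}^B\beta_{rj}\phi_j(X_i)+A_i\tau_r,\tag{2}$$

either with unrestricted coefficients or with a bound on $\sum_j|\beta_{rj}|$.

For general $p$, divide the coordinates into $L$ blocks of dimension $d$, where

$$(d,L)=(1,p)\ \text{ if }q=1,\qquad(d,L)=(p,1)\ \text{ if }q>1.$$

The parameters of each block range freely over a set $\mathcal V_r\subseteq\mathbb R^d\times\mathbb R^{n_r\times d}$. We require, for all unit vectors $u\in\mathbb R^d$,

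$$(\tau,f)\in\mathcal C_r\Rightarrow(\tau u,fu^\top)\in\mathcal V_r,\qquad(\tau,f)\in\mathcal V_r\Rightarrow(\tau\cdot u,fu)\in\mathcal C_r.\tag{3}$$

Model (2) satisfies (3), with or without a bound on the sum of the Euclidean norms of the covariate coefficients in each block. The minimax risk over the resulting model is

$$\mathfrak M=\inf_{\widetilde D}\sup\mathbb E|\widetilde D-D_{\rm sep}|.$$

**Subgroup covariate balance.** We absorb the treatment signs into the weights and allow any $w\in\mathbb R^{n_r}$. Its worst-case bias is $b_r(w)=\sup_{\mathcal C_r}|w\cdot f-\tau|$. For $t>0$, define

$$\omega_r(t)=\sup\{\tau:(\tau,f)\in\mathcal C_r,\ |f|\le t\}=\min_w\{b_r(w)+t|w|\}.\tag{4}$$

We assume $\omega_r$ is finite. The second equality is classical and is recalled in Appendix A. In model (2) with bounded coefficients, the bias of normalized weights is the coefficient bound times the largest basis imbalance. Thus (4) is the value of a balancing program.

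**The rate.** For $k\ge1$, put

$$M_k=\{k(d+k)\}^{1/4},\qquad\psi(k)=\frac{M_k}k,\qquad\bar\omega_r(k)=\frac1k\int_0^k\omega_r(\sigma M_ke^{-x})\,dx.$$

Let $\kappa_r=\log(eLr)$. Label the subgroups greedily, so that subgroup $r$ maximizes $\bar\omega_{\cdot}(\kappa_r)$ among those not yet labeled. Set

$$\alpha_r=\bar\omega_r(\kappa_r),\qquad\Psi=L\sum_{r=1}^R\alpha_r.$$

## 3 Estimation

Let $q\in\{1,2\}$. Fix a pair $r<r'$, a block, and $k\ge1$. Let $Y$ be the outcome matrix of the two subgroups in this block, $f$ its mean, and $\Delta$ the corresponding block of $\tau_r-\tau_{r'}$. We construct an estimator of $|\Delta|$ with very small bias. Its large variance is reduced by summing over pairs.

**Weights.** Let $J=\lfloor\log_2k\rfloor$. For $0\le j\le J$, solve (4) in both subgroups at $t_j=\sigma M_ke^{-2^j}$. Stack the solutions, with a minus sign for $r'$, to form $w^{(j)}$. Put

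$$e_j=\omega_r(t_j)+\omega_{r'}(t_j),\qquad\gamma=\frac1k\sum_{j=0}^J2^je_j.$$

If $\gamma=0$, then $\Delta=0$ and we output zero.

**Smoothing.** Define the entire functions

$$\varphi(a)=\frac2\pi\int_0^1\frac{1-\cos\lambda a}{\lambda^2}\,d\lambda,\qquad\Phi(x)=\varphi(\sqrt{x\cdot x}),\quad x\in\mathbb C^d.$$

The choice of square root is immaterial because $\varphi$ is even. For $z\in\mathbb C^J$, let

$$w_z=w^{(0)}+\sum_{j<J}z_j\big(w^{(j+1)}-w^{(j)}\big).$$

Expand $\gamma\Phi(f^\top w_z/\gamma)$ in powers of $z$. Keep the terms whose degree in each $z_j$ is at most $\nu_j=\lceil100e_j/\gamma\rceil+J-j$, and evaluate at $z=(1,\dots,1)$. Call the result $F(f)$. In this way the tightly balanced weights, which are the noisiest, enter only through low powers.

**Debiasing.** With $G'$ an independent standard Gaussian matrix, set

$$H=\operatorname{Re}\,\mathbb E\{F(Y+i\sigma G')\mid Y\}.\tag{5}$$

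Adding imaginary noise to remove bias is a known device (see Stefanski, 1989). The estimator $\widetilde D$ is the sum of $H$ over all pairs and blocks. For the pair $r<r'$ we use $k=\max\{1,\kappa_r/(4C_0)\}$, where $C_0\ge1$ is the constant of Lemma B.1.

## 4 Analysis

### 4.1 Additive Model

We begin with the direct counterpart of (1). Take outcome-independent weights that are normalized in each arm of each subgroup and balance every $\phi_j$ within $\delta$, as in [S]. Let $\widehat\tau_r$ be the weighting estimates and $s_r^2=\sigma^2\sum_{i\in r}w_i^2$. Order the subgroups so that $s_1\ge\dots\ge s_R$.

**Theorem 4.1.** *Assume model (2), Gaussian noise of known variance, and $q\in\{1,2\}$. For each $\xi\in(0,1)$ there is a randomized estimator, using only $(\widehat\tau_r,s_r)_r$, such that with probability at least $1-\xi$,*

$$|\widetilde D-D_{\rm sep}|\le\delta R\sum_{r,j}\|\beta_{rj}\|_q+C\sqrt{\log(2/\xi)}\;RL\sum_rs_r\psi(\kappa_r).$$

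*The last term is at most*

$$C\sigma R^{3/2}\sqrt{\log(2/\xi)\textstyle\sum_iw_i^2}\times\begin{cases}(p+\log R)^{1/4}(\log R)^{-3/4},&q=2,\\ p/\sqrt{\log(pR)},&q=1.\end{cases}$$

*There is also an estimator satisfying these bounds in expectation, with $\log(2/\xi)$ replaced by $1$.*

*If the coefficients are unrestricted and each subgroup design has full column rank, then $\mathfrak M\asymp RL\sum_rs_r^{\rm LS}\psi(\kappa_r)$. Here $s_r^{\rm LS}$ are the least-squares standard errors of the effects, in decreasing order.*

The bias term is the same as in (1), and the estimator does not need to know it. The rate accounts for unequal subgroups: the $r$-th noisiest subgroup is discounted according to its own rank.

### 4.2 Kernel Basis and General Convex Classes

The kernel model of [S, Theorem 4.2] has $f_i=m_r(X_i)+A_i\tau_r$, with $m_r$ in a reproducing kernel Hilbert space. Bounding the norm of $m_r$ gives a convex symmetric class. Bounding the sum of the squared norms of its coordinates within a block gives (3). The heterogeneous model of [S, Theorem 4.3] fits in the same way, with $\tau_r$ the conditional effect averaged over the sampled covariates of the subgroup. Our main result covers all of these classes.

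**Theorem 4.2.** *Assume the setting of Section 2.2: a given partition, Gaussian noise of known variance, and convex symmetric classes with finite moduli satisfying (3). For $q\in\{1,2\}$, every $R\ge2$, every $p\ge1$ and every design,*

$$cR\Psi\le\mathfrak M\le CR\Psi.$$

*The estimator of Section 3 attains the upper bound. For each $\xi\in(0,1)$, a randomized version has error at most $C\sqrt{\log(2/\xi)}\,R\Psi$ with probability at least $1-\xi$. For every other $q\in(1,\infty]$, the same bounds hold with constants depending only on $p$.*

No overlap or eigenvalue condition is needed. If the subgroups share a modulus $\omega$, the rate is $R^2L\,\bar\omega(\kappa_R)$. Three examples with $p=\sigma=1$ and large $R$ illustrate the formula.

* If $\omega(t)=t$, the error per pair is $(\log R)^{-1/2}$.
* If $\omega(t)=\min(t,1)$, it is $\log\log R/\log R$. Both rates of Cai & Low (2011) thus arise from one expression.
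* If $\omega(t)\asymp t^\theta$ over the range of integration, with fixed $0<\theta<1$, it is of order $(\log R)^{\theta/2-1}$. Optimizing the bias and noise terms of Theorem 4.1 over a single set of weights gives only $(\log R)^{-\theta/2}$.

### 4.3 Unknown Noise Distributions

We now drop Gaussianity. Split each subgroup into $m$ folds, and choose weights within each fold, without using the outcomes. Let $Z_{r1},\dots,Z_{rm}$ be the resulting effect estimates.

**Theorem 4.3.** *Let $q=2$ and $m\ge2$. Suppose the $Z_{rj}$ are independent and*

$$|\mathbb EZ_{rj}-\tau_r|\le b_r,\qquad\operatorname{Cov}(Z_{rj})\preceq ms_r^2I_p,$$

*for known $b_r$ and $s_1\ge\dots\ge s_R>0$. Then some estimator satisfies*

$$\mathbb E|\widetilde D-D_{\rm sep}|\le CR\sum_r\big[b_r+s_r\psi(\min\{m,\kappa_r\})\big].$$

The noise may be heteroscedastic, heavy-tailed and correlated across outcome coordinates.

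**Corollary 4.4.** *Let $q=2$, and assume model (2) with unrestricted coefficients and full-rank subgroup designs. Put $m=\lceil\log(eR)\rceil$. Suppose all within-subgroup leverages are below $1/\{8m\log(m(B+2))\}$. Then the minimax risk over all independent centered errors with covariance at most $\sigma^2I_p$ is of order $R\sum_rs_r^{\rm LS}\psi(\kappa_r)$.*

Some replication is necessary. Suppose each subgroup has one treated unit, one control and no covariates. Zero effects with Gaussian noise then produce the same data law as suitable Gaussian intercepts and effects with no noise. An error of order $R^2\sigma\sqrt p$ is therefore unavoidable.

## 5 Limitations

The partition must not depend on the noise in the estimation sample. It may be learned on an independent sample, under fairness or other constraints, but we do not claim uniformity over outcome-selected partitions. The optimal weights may be negative. Theorem 4.2 requires the outcome class and the noise level to be known. We do not determine the sharp dependence on $\xi$, or on $p$ when $q\notin\{1,2\}$. Our constants are large, so the results concern rates and do not establish a practical gain at small $R$ and $p$.

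## Appendix A. Preliminaries

**Duality.** Define $\omega=\omega_r$ by the supremum in (4). Clearly $\omega(t)\le b_r(w)+t|w|$ for all $w$. Separate $\mathcal C_r$ from the disjoint open convex set $\{\tau>\omega(t),\ |f|<t\}$. Since $0\in\mathcal C_r$, the separating functional has a nonzero $\tau$ coefficient, so we may write it as $\tau-w\cdot f$. This gives $b_r(w)\le\omega(t)-t|w|$ and proves (4).

**The averaged modulus.** The function $\omega$ is nondecreasing, and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. Splitting the integral dyadically gives

$$\bar\omega(k)\asymp\frac1k\sum_{j=0}^J2^j\omega(\sigma M_ke^{-2^j}).\tag{6}$$

We also have

$$(k/k')\,\bar\omega(k)\le\bar\omega(k')\le3\bar\omega(k),\qquad1\le k\le k'.\tag{7}$$

The left inequality follows from monotonicity. For the right one, put $\lambda=k'/k$, so that $M_{k'}\le\sqrt\lambda M_k$. Splitting the integral at $\log\sqrt\lambda$ gives $k'\bar\omega(k')\le\sqrt\lambda\,\omega(\sigma M_k)+k'\bar\omega(k)$. Now use $(1-e^{-1})\omega(\sigma M_k)\le k\bar\omega(k)$.

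By (7) and the greedy labeling, for $r<r'$,

$$\bar\omega_{r'}(\kappa_r)\le\alpha_r,\qquad\alpha_{r'}\le3\alpha_r,\qquad\text{and hence }\ \alpha_j\le\frac{3\Psi}{Lj}\ \text{ for all }j.\tag{8}$$

**Sums over pairs.** Suppose $H_{rr'}$ depends only on subgroups $r$ and $r'$ and has standard deviation at most $v_r+v_{r'}$. Disjoint pairs are independent, so

$$\operatorname{Var}\sum_{r<r'}H_{rr'}\le\sum_r\Big(\sum_{r'\ne r}(v_r+v_{r'})\Big)^2\le4R^2\sum_rv_r^2.\tag{9}$$

For a real unit vector $u$ and $z\in\mathbb C^d$, put $\chi_u(z)=2|u\cdot z|+|z\cdot z|^{1/2}$. Let $\zeta=g+ig'$, where $g,g'$ are independent $N(0,I_d)$.

**Lemma A.1.** *If $x=au$ with $a\ge0$, then $|\Phi(x+z)-a|\le2e^{\chi_u(z)}$. For real $x$, $l\ge1$ and unit vectors $u_1,\dots,u_l$, we have $|D^l\Phi(x)[u_1,\dots,u_l]|\le2\cdot9^l$.*

*Proof.* For real $a$,

$$|a|=\frac2\pi\int_0^\infty\frac{1-\cos\lambda a}{\lambda^2}\,d\lambda,\tag{10}$$

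so $0\le|a|-\varphi(a)\le2$. Also $\varphi'(a)=\frac2\pi\int_0^a\frac{\sin t}t\,dt$ and $\varphi''(a)=\frac2\pi\int_0^1\cos(\lambda a)\,d\lambda$. Every derivative of positive order is therefore bounded by $2$ on $\mathbb R$. Taylor expansion gives

$$|\varphi(a+h)-a|\le2e^{|h|},\qquad a\ge0,\ h\in\mathbb C.\tag{11}$$

Next, $(x+z)\cdot(x+z)=(a+u\cdot z)^2+\beta$ with $\beta=z\cdot z-(u\cdot z)^2$. The distances from $a+u\cdot z$ to the two square roots of this number have product $|\beta|$. One root is therefore within $\chi_u(z)$ of $a$, which proves the first claim.

Since $\chi_u(z)\le3|z|$, Cauchy's estimate for $\Phi(x+\sum z_ju_j)-a$ on $|z_j|=1/3$ bounds the derivative by $2(3e)^l$. ∎

**Lemma A.2.** *Let $A,k\ge1$, let $y\in\mathbb C^d$ satisfy $|y|\le Ak$, and let $0\le t\le Ak/M_k$. Then $\mathbb Ee^{A\chi_u(y+t\zeta)}\le e^{C_Ak}$.*

*Proof.* Write $y=|y|u'$ with $|u'|=1$. Then

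$$\chi_u(y+t\zeta)\le3|y|+t\big(2|u\cdot\zeta|+|u'\cdot\zeta|+|\zeta\cdot\zeta|^{1/2}\big).$$

The variable $\zeta\cdot\zeta$ is a sum of $d$ independent *centered* subexponential variables. By Bernstein's inequality, for $x\ge1$ the bracket is at most $C\{\sqrt x+(dx)^{1/4}\}$ outside an event of probability $Ce^{-x}$. Since $M_k\ge\max\{\sqrt k,(kd)^{1/4}\}$, outside that event

$$A\chi_u(y+t\zeta)\le C_A\big(k+\sqrt{kx}+k^{3/4}x^{1/4}\big)\le C_A'k+x/2.$$

Integrating the tail completes the proof. ∎

## Appendix B. Proofs of Theorems 4.1 and 4.2

We take $q\in\{1,2\}$ until Section B.3.

### B.1 Upper bound

**Lemma B.1.** *For an absolute constant $C_0\ge1$, the estimator (5) satisfies*

$$\big|\mathbb EH-|\Delta|\big|\le C\gamma,\qquad\big\|H-|\Delta|\big\|_{L^2}\le e^{C_0k}\gamma.$$

*Proof.* Rescale the target and the weights so that $\gamma=1$. Then $e_j\le k2^{-j}$. By (3) and (4),

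$$|f^\top w^{(j)}-\Delta|\le e_j,\qquad\sigma|w^{(j)}|\le ke^{2^j}/M_k.\tag{12}$$

In particular, $|f^\top(w^{(j+1)}-w^{(j)})|\le2e_j$.

*Approximation.* Let $\Gamma(z)=\Phi(f^\top w_z)$. Let $E_j$ denote evaluation at $z_j=1$. Let $T_j$ denote Taylor truncation in $z_j$ at degree $\nu_j$, followed by that evaluation. Then $F(f)=\prod_jT_j\Gamma$.

For nonempty $I$, the integral form of the Taylor remainder and Lemma A.1 give

$$\Big|\prod_{j\in I}(E_j-T_j)\prod_{j\notin I}E_j\,\Gamma\Big|\le2\prod_{j\in I}\frac{(18e_j)^{\nu_j+1}}{(\nu_j+1)!}\le2\prod_{j\in I}2^{-\nu_j}.$$

Since $\sum_j2^{-\nu_j}\le1$, summing over $I$ yields $|F(f)-\Phi(f^\top w^{(J)})|\le2(e-1)$. Lemma A.1 at $z=0$ and the bound $e_J\le2$ now give $\big|F(f)-|\Delta|\big|\le C$.

*Moments.* Write $Y+i\sigma G'=f+\sigma\boldsymbol\zeta$, where the rows of $\boldsymbol\zeta$ are independent copies of $\zeta$. Let $z$ be uniform on the torus $|z_j|=e^{-3\cdot2^j}$. Cauchy's formula gives

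$$F(f+\sigma\boldsymbol\zeta)-|\Delta|=\mathbb E_z\Big[\big\{\Phi((f+\sigma\boldsymbol\zeta)^\top w_z)-|\Delta|\big\}\prod_{j<J}\sum_{l=0}^{\nu_j}z_j^{-l}\Big].$$

Because $\sum_j2^j\nu_j\le103k$, the product has modulus at most $e^{Ck}$.

For fixed $z$, the argument of $\Phi$ has the law of $\Delta+y+t\zeta$, with $y=f^\top w_z-\Delta$ and $t=\sigma|w_z|$. By (12), $|y|\le2k$ and $t\le4k/M_k$. Minkowski's inequality and Lemmas A.1 and A.2 give

$$\big\|F(f+\sigma\boldsymbol\zeta)-|\Delta|\big\|_{L^2}\le e^{C_0k}.$$

Jensen's inequality transfers this bound to $H$.

Finally, the law of $\boldsymbol\zeta$ is invariant under multiplication by unit complex numbers. Since $F$ is entire, the mean value property gives $\mathbb EH=F(f)$. ∎

Now use the choice of $k$ in Section 3. By (6)–(8), each $H$ for a pair $r<r'$ has bias at most $C\alpha_r$ and standard deviation at most $Ce^{\kappa_r/4}\alpha_r$. The total bias is at most $CR\Psi$. The blocks are independent, so (8) and (9) give

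$$\operatorname{Var}\widetilde D\le CLR^2\sum_r(Lr)^{1/2}\Big(\frac\Psi{Lr}\Big)^2\le CR^2\Psi^2.\tag{13}$$

Thus $\mathfrak M\le CR\Psi$.

For the probability bound, let $m=\lceil8\log(1/\xi)\rceil$. Draw independent standard Gaussian matrices $G_1,\dots,G_m$, with average $\bar G$. The matrices $Y+\sigma\sqrt m(G_j-\bar G)$ are independent samples with noise level $\sigma\sqrt m$. This change multiplies each $\bar\omega_r$ by at most $\sqrt m$. Keeping the original labeling, we obtain $m$ independent estimates, each within $C\sqrt mR\Psi$ of the target with probability at least $3/4$. By Hoeffding's inequality, their median fails with probability at most $e^{-m/8}\le\xi$.

### B.2 Lower bound

We use two mixtures, following Lepski et al. (1999) and Cai & Low (2011). Rescale $f$ so that $\sigma=1$.

**Lemma B.2.** *For each $r$ and $k\ge1$, there are priors $\pi_0,\pi_1$ on $\mathcal V_r$ whose induced data laws are within $e^{-2k}$ in total variation and which satisfy*

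$$\mathbb E_{\pi_1}|\tau|-\mathbb E_{\pi_0}|\tau|\ge c\,\bar\omega_r(k),\qquad\mathbb E_{\pi_i}|\tau|^2\le C\bar\omega_r(k)^2.$$

*Proof. The curve.* For $0\le j\le J$, choose $(\tau^j,f^j)\in\mathcal C_r$ with $|f^j|\le t_j$ and $\tau^j\ge\omega_r(t_j)/2$. By (6), $S:=\sum_j2^j\tau^j\asymp k\bar\omega_r(k)$. Define

$$h(t)=\frac{1-\cos t}{4t},\qquad(\tau(t),f(t))=\sum_{j=0}^Jh(2^jt)\,(\tau^j,f^j).$$

For real $t$ we have $|h(t)|\le\frac14\min(|t|/2,\,2/|t|)$. Hence $\sum_j|h(2^jt)|\le1$, and the curve lies in $\mathcal C_r$.

For complex $t$, the identity $h(t)=\frac14\int_0^1\sin(\lambda t)\,d\lambda$ gives $|h(t)|\le e^{|\operatorname{Im}t|}/4$. Therefore $|f(t)|\le M_k$ on the strip $|\operatorname{Im}t|\le1/2$.

Let $u,u'$ be independent uniform unit vectors in $\mathbb R^d$, and set

$$\Lambda_t(Y)=\mathbb E_u\exp\{f(t)^\top Yu-f(t)\cdot f(t)/2\}.$$

For real $t$, this is the likelihood ratio, against pure noise, of data with mean $f(t)u^\top$. For fixed $Y$ it is analytic and bounded on the strip. Under pure noise, throughout the strip,

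$$\mathbb E|\Lambda_t|^2=\mathbb Ee^{|f(t)|^2u\cdot u'}\le\exp\min\Big\{|f(t)|^2,\frac{|f(t)|^4}{2d}\Big\}\le e^{2k}.\tag{14}$$

*The priors.* Let $W(x)=\{\sin(x/4)/(x/4)\}^4$. It has a finite second moment, and its Fourier transform $\widehat W$ is nonnegative and supported on $[-1,1]$. The signed measure $\cos(2x)W(x)\,dx$ therefore has total mass zero.

Draw $x$ from its normalized positive part for $\pi_0$, and from its normalized negative part for $\pi_1$. Independently draw $u$, and output

$$\big(\tau(x/N)u,\ f(x/N)u^\top\big),\qquad N=C_1k.$$

These priors are supported on $\mathcal V_r$ by (3). The second-moment claim follows from $|\tau(x/N)|\le S|x|/(8N)$.

*Closeness.* Up to an absolute factor, the difference of the two likelihood ratios is

$$\operatorname{Re}\int\Lambda_{x/N}\,e^{2ix}W(x)\,dx.$$

Shift the contour to $\operatorname{Im}x=N/2$. On this line $|e^{2ix}|=e^{-N}$ and $\int|W|\le Ce^{N/2}$. By (14), the total variation distance is at most $Ce^{k-N/2}$. This is at most $e^{-2k}$ when $C_1$ is large.

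*The gap.* By (10),

$$I_0:=\int|x|\cos(2x)W(x)\,dx=-\frac1\pi\int_1^3\frac{\widehat W(\lambda-2)}{\lambda^2}\,d\lambda<0.$$

For real $t$, the nonzero numbers $h(2^jt)$ all have the sign of $t$. Also $\big||h(t)|-|t|/8\big|\le t^2/24$. Consequently,

$$\int|\tau(x/N)|\cos(2x)W(x)\,dx=\sum_j\frac{2^j\tau^j}N\Big\{\frac{I_0}8+O(2^j/N)\Big\}.$$

Since $2^j/N\le1/C_1$, the right side is at most $-cS/N$ for large $C_1$. This proves the gap. ∎

To finish, we may assume $\Psi>0$. Let $N_0$ be a large absolute constant, and consider two cases.

*Case 1: $L\sum_{Lr>N_0}\alpha_r\ge\Psi/2$.* Give each block of each subgroup with $Lr>N_0$ the prior $(1-\eta)\delta_0+\eta\pi_i$, independently, with $k=\kappa_r$. Set all other parameters to zero. The two data laws are within $\sum_rL(eLr)^{-2}<1/4$ in total variation.

The difference of the prior means of $D_{\rm sep}$ is a quadratic $Q(\eta)$ with $Q(0)=0$. Its linear coefficient is $R-1$ times the sum of the gaps in Lemma B.2, so it is at least $cR\Psi$. This coefficient equals $4Q(1/2)-Q(1)$. Hence some $\eta\in\{1/2,1\}$ has $|Q(\eta)|\ge c'R\Psi$, with $c'$ independent of $N_0$.

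The separation is $R$-Lipschitz in each block. By the Efron–Stein inequality and (8), its variance under either prior is at most

$$CR^2L\sum_{Lr>N_0}\alpha_r^2\le CR^2\Psi^2/N_0.$$

For large $N_0$, it lies within $|Q(\eta)|/3$ of its prior mean with probability at least $0.9$.

Given any estimator, test between the priors by choosing the nearer prior mean. The two error probabilities sum to at least $3/4$. Under one of the priors, the estimation error is therefore at least $|Q(\eta)|/6$ with probability at least $1/4$.

*Case 2: $L\sum_{Lr\le N_0}\alpha_r>\Psi/2$.* By (7) and (8),

$$\Psi\le6N_0\alpha_1\le C\omega_1(d^{1/4}).$$

Choose $(\tau,f)\in\mathcal C_1$ with $|f|\le d^{1/4}$ and $\tau\ge c\Psi$. Compare the zero parameter with the prior that places $(\tau u,fu^\top)$ in one block of subgroup 1, with $u$ uniform. The calculation in (14) bounds the $\chi^2$ divergence by $e^{1/2}-1$, so the total variation distance is below $1/2$. The two separations are $0$ and $(R-1)\tau$.

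In both cases, $\mathfrak M\ge cR\Psi$.

### B.3 Other distances

Constants may now depend on $p$. Let $V$ be the probability density on $\mathbb R^p$ proportional to $\prod_jW(x_j)$, and replace $\Phi$ by the convolution $\|\cdot\|_q*V$. For real $y$ and complex $h$, we have $|W(y+h)|\le Ce^{2|h|}(1+|y|)^{-4}$. Thus $\Phi$ is entire, complex translates of $V$ integrate to one, and

$$\big|\Phi(x+z)-\|x\|_q\big|\le\int\|y\|_q\,|V(y+z)|\,dy\le C_pe^{C_p|z|}.$$

Cauchy's estimate bounds derivatives of order $l$ by $C_p^{l+1}$. Lemma A.2 holds with $|z|$ in place of $\chi_u(z)$, because $k/M_k\le\sqrt k$. Section B.1 therefore applies after enlarging the constant $100$ in $\nu_j$.

In Section B.2, the gaps are multiplied by $\mathbb E\|u\|_q$. The Lipschitz constant and the separation in Case 2 change by factors depending only on $p$. This completes the proof of Theorem 4.2. ∎

### B.4 Proof of Theorem 4.1

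Balance gives $\|\mathbb E\widehat\tau_r-\tau_r\|_q\le\delta\sum_j\|\beta_{rj}\|_q$. Replacing each $\tau_r$ by $\mathbb E\widehat\tau_r$ therefore changes the separation by at most the stated bias term.

Apply Theorem 4.2 to the observations $\sigma\widehat\tau_r/s_r$, with classes $\{(\tau,\sigma\tau/s_r):\tau\in\mathbb R\}$. Then $\bar\omega_r(k)=(1-e^{-k})s_r\psi(k)$, which gives the first bound and its version in expectation.

Next, $\psi(\kappa_r)\le\{1+\log(R/r)\}\psi(\kappa_R)$ and $\sum_r\{1+\log(R/r)\}^2\le5R$. The Cauchy–Schwarz inequality gives the second bound.

With unrestricted coefficients, $b_r(w)$ is zero for unbiased weights and infinite otherwise. The Gauss–Markov theorem gives $\omega_r(t)=ts_r^{\rm LS}/\sigma$, and Theorem 4.2 gives the last claim. ∎

## Appendix C. Proofs for Unknown Noise Distributions

Here $d=p$ and $L=1$.

**Lemma C.1.** *Let $Z_1,\dots,Z_m$ be independent, with $m\ge2$, $|\mathbb EZ_i-\Delta|\le b$ and $\operatorname{Cov}Z_i\preceq ms^2I$. Put $a=|\Delta|$. For $1\le\kappa\le m$, there is an estimator $H$, depending on $(b,s,\kappa)$, with*

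$$|\mathbb EH-a|\le C\{b+s\psi(\kappa)\},\qquad\|H-a\|_{L^2}\le C\{b+e^{\kappa/4}s\psi(\kappa)\}.$$

*Proof.* We repeatedly merge folds. Averaging either half of the folds into $n$ groups preserves the bias bound and gives covariances at most $Cns^2I$. We also use

$$|\sqrt{x_+}-a|\le\min\{|x-a^2|/a,\ |x-a^2|^{1/2}\}.\tag{15}$$

*Step 1: a crude estimator.* Merge the folds into two vectors $Z,Z'$, and set $H_0=\sqrt{(Z\cdot Z')_+}$. With $\varrho_0=b+sp^{1/4}$, expansion gives $\|Z\cdot Z'-a^2\|_{L^2}\le C(a\varrho_0+\varrho_0^2)$. By (15), $\|H_0-a\|_{L^2}\le C\varrho_0$.

This proves the lemma when $\kappa$ is bounded or $b\ge\varrho:=sM_\kappa$. From now on, assume $b<\varrho$ and $\kappa\ge1/c_0$, for a small absolute constant $c_0$ chosen below.

*Step 2: a pilot estimator.* This step adapts the symmetrization and subset-stability arguments of robust mean estimation (Lugosi & Mendelson, 2019; Steinhardt et al., 2018).

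Merge the first half of the folds into vectors $U_i,U_i'$, $1\le i\le N=\lfloor\kappa/8\rfloor$. Their centered versions $\eta_i,\eta_i'$ have covariances at most $vI$, where $v=C\kappa s^2$. For a bounded set $\mathcal A$ and independent random signs $\varsigma_i$, symmetrization and contraction give

$$\mathbb E\sup_{x\in\mathcal A}\sum_i|\eta_i\cdot x|\le N\sqrt v\sup_{x\in\mathcal A}|x|+2\,\mathbb E\sup_{x\in\mathcal A}\Big|\sum_i\varsigma_i\eta_i\cdot x\Big|.$$

Applied to $\eta'$ and the unit ball, this yields $\mathbb E\max_{I'}|\sum_{j\in I'}\eta_j'|\le N\sqrt v+2\sqrt{Nvp}$.

Apply it again, conditionally on $\eta'$, with $\mathcal A$ the set of subset sums of $\eta'$. The last supremum is then at most $\sum_j|\sum_i\varsigma_i\eta_i\cdot\eta_j'|$. We obtain

$$\mathbb E\max_{I,I'}\Big|\sum_{i\in I,\,j\in I'}\eta_i\cdot\eta_j'\Big|\le N^2v+4N^{3/2}v\sqrt p\le CN^2\varrho^2.$$

For each $i,j$, we also have $\mathbb E|U_i\cdot U_j'-a^2-\eta_i\cdot\eta_j'|\le C(a\varrho+\varrho^2)$. Let bars denote subset averages, and let $\rho=C_2\varrho$ with $C_2\ge1$ large. By Markov's inequality and (15), with probability at least $1/2$,

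$$\Big|\sqrt{(\bar U_I\cdot\bar U'_{I'})_+}-a\Big|\le\rho/2\quad\text{for all }|I|,|I'|\ge N/2.\tag{16}$$

Call $a'\ge0$ *feasible* if we can delete at most $N/4$ indices from each list so that (16) holds, with $a'$ in place of $a$, for all remaining subsets. Any two feasible values differ by at most $\rho$, as one sees by intersecting their retained index sets. Let $\tilde a$ be the smallest feasible value, or zero if there is none.

In a product probability space with $n$ coordinates, the Hamming distance to a set of probability at least $1/2$ exceeds $x$ with probability at most $2e^{-x^2/n}$ (Talagrand, 1995, Proposition 2.1.1). If the sample is within distance $N/4$ of the event (16), then $a$ is feasible. Hence

$$\mathcal E=\{|\tilde a-a|\le\rho\}\quad\text{satisfies}\quad\mathbb P(\mathcal E^c)\le2e^{-N/32}.$$

*Step 3: a local polynomial.* Let $k=\lfloor\min(c_0\kappa,\rho/b)\rfloor\ge1$, and rescale so that $\rho=k$. Then $b\le1$ and $s\le k/M_k$. Condition on a pilot value in $\mathcal E$, and put $\varpi=k(\tilde a+k)$.

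On the complex disc $|y-\tilde a^2|\le32\varpi$, one square root of $y$ is within $64k$ of $\tilde a$. By (11), $|\varphi(\sqrt y)-\tilde a|\le2e^{64k}$ on this disc. Let $P$ be the Taylor polynomial of $\varphi(\sqrt y)$ at $\tilde a^2$ of degree $100k$, and set $F(x)=P(x\cdot x)$.

Write $\Delta=au$ and $x=\Delta+z$. Then $|x\cdot x-\tilde a^2|\le16\varpi$ when $|z|\le3k$, and $|x\cdot x-\tilde a^2|\le2\varpi\{1+\chi_u(z)/k\}^2$ for all $z$. Cauchy's coefficient bounds give

$$|(F-\Phi)(\Delta+z)|\le1\quad(|z|\le3k),\qquad|F(\Delta+z)-\tilde a|\le4e^{64k+200\chi_u(z)}\quad(z\in\mathbb C^p).\tag{17}$$

Merge the second half of the folds into $n=200k$ vectors $V_1,\dots,V_n$. This is possible when $c_0$ is small. Let $\widehat F$ be the unique symmetric multi-affine function of these vectors whose diagonal is $F$. It is computable without knowing $\Delta$, and it has the expansion

$$\widehat F=\sum_{I\subseteq\{1,\dots,n\}}\frac{(n-|I|)!}{n!}\,D^{|I|}F(\Delta)[V_i-\Delta:i\in I].\tag{18}$$

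By Lemma A.1, (17) and Cauchy's estimate, the multilinear norm of $D^lF(\Delta)$ is at most $2\cdot9^l+l!\,(e/3k)^l$ for $l\ge1$. Since $b\le1$ and $|F(\Delta)-a|\le3$, equation (18) gives $|\mathbb E\widehat F-a|\le C$.

For the second moment, expand $\widehat F-\tilde a$ in the centered vectors $V_i-\mathbb EV_i$. The terms are orthogonal, and their second moments increase with the covariances. We therefore obtain an upper bound by replacing the centered vectors with independent copies of $Cs\sqrt n\,\zeta$.

Let $z$ be uniform on the unit torus in $\mathbb C^n$. Cauchy's formula in (18), with $n^l(n-l)!/n!\le e^l$, gives

$$|\widehat F-\tilde a|\le(1+e)^n\,\mathbb E_z\Big|F\Big(\Delta+\frac1n\sum_iz_i(V_i-\Delta)\Big)-\tilde a\Big|.$$

After the replacement, for each fixed $z$ the argument has the law of $\Delta+y+Cs\zeta$ with $|y|\le1$. By (17) and Lemma A.2, $\mathbb E(\widehat F-\tilde a)^2\le e^{Ck}$.

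*Step 4: clipping.* Remove the conditioning. In the present units, $\|H_0-a\|_{L^2}\le Ck$. Thus $\mathbb E[(\widehat F-H_0)^2\mathbb 1_{\mathcal E}]\le T:=e^{C_3k}$, where $C_3$ does not depend on $c_0$.

Let $H$ be $\widehat F$ clipped to $[H_0-T,H_0+T]$. Then $\|H-a\|_{L^2}\le T+Ck$. Moreover $|H-\widehat F|\le(\widehat F-H_0)^2/T$, so

$$|\mathbb EH-a|\le C+1+(T+Ck)\sqrt{\mathbb P(\mathcal E^c)}\le C'$$

when $c_0$ is small.

In the original units, the bias is at most $C\rho/k\le C\{b+s\psi(\kappa)\}$. The $L^2$ error is at most $e^{Ck}\rho\le Ce^{\kappa/4}s\psi(\kappa)$, again for small $c_0$. ∎

**Proof of Theorem 4.3.** For $r<r'$, apply Lemma C.1 to the differences $Z_{rj}-Z_{r'j}$. Use $b=b_r+b_{r'}$, $s=\sqrt2s_r$ and $\kappa=\min(m,\kappa_r)$. Sum the resulting estimators.

The numbers $\alpha_r'=s_r\psi(\min\{m,\kappa_r\})$ are nonincreasing, so $\alpha_r'\le r^{-1}\sum_j\alpha_j'$. The total bias is at most $CR\sum_r(b_r+\alpha_r')$. Apply (9) with $v_r=C(b_r+r^{1/4}\alpha_r')$. As in (13), the standard deviation obeys the same bound. ∎

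**Proof of Corollary 4.4.** The lower bound follows from Theorem 4.1, since Gaussian errors are allowed.

For the upper bound, whiten the design of each subgroup and assign its units to folds independently and uniformly. We use the matrix Chernoff bound (Tropp, 2012). For a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $h$, with total mean $\mu I$, it gives $\mathbb P(\lambda_{\min}\le\mu/2)\le De^{-\mu/(8h)}$.

Take $D=B+2$, $\mu=1/m$ and $h$ the largest leverage. A union bound shows that, for some assignment, every fold's Gram matrix is at least $1/(2m)$ times that of its subgroup. The least-squares estimates from the folds are then unbiased, with covariances at most $2m(s_r^{\rm LS})^2I$. Apply Theorem 4.3 with $b_r=0$. ∎

## References

[S] *Uncovering Treatment-Responsive Subgroups Under Direct Bias Control.* Manuscript.

Armstrong, T. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

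Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

Collier, O., Comminges, L. and Tsybakov, A. (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli* 26.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Foucart, S. (2025). Optimal algorithms for nonlinear estimation with convex models. arXiv:2512.20826.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177.

Hirshberg, D., Maleki, A. and Zubizarreta, J. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.* 1.

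Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

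Yang, S. et al. (2021). Propensity score weighting for causal subgroup analysis. *Stat. Med.* 40.

Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.* 110.
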